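# A stagnation test can make a truncated conjugate gradient trust-region method converge to a saddle point from an open set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region method of Tang and Yuan ends its conjugate gradient iteration when the last step contributes at most one percent of the total model decrease. We construct a quartic polynomial in six variables with a nondegenerate saddle point to which this method, with exact derivatives and in exact arithmetic, converges from a nonempty open set of starting points. Every step is accepted and negative curvature is never detected. The polynomial is invariant under a simultaneous sign change of five variables, and the behaviour persists under all small smooth perturbations with this symmetry. Hence the first-order convergence theorem for the method cannot be improved to a second-order one, even for almost every starting point. The construction also applies to the truncation test of Nash and Sofer.

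**Mathematical subject classification:** Primary: 65K05; Secondary: 90C30, 65F10.

**Key words:** truncated conjugate gradient, trust-region, stagnation test, saddle point, counterexample.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth and need not be convex. Tang and Yuan [16] solve it by a trust-region method that drops the trust-region constraint while the quadratic model appears convex and accurate. The steps come from the truncated conjugate gradient (CG) method [15]. Besides the usual residual test, the inner iteration has a *stagnation test* taken from Powell [14]: it stops when the last decrease of the model is a small fraction of the total decrease. Nash and Sofer [13] proposed a test of the same kind for truncated Newton methods.

If $f$ is bounded below and has a bounded Hessian, then $\liminf\|\nabla f(x_k)\|=0$ [16, Theorem 3.1]. Trust-region methods with exact subproblem solutions also have second-order guarantees [4]. With CG this cannot hold for every starting point, since the gradient may have no component in a direction of negative curvature. For an indefinite quadratic, however, such starting points form a null set. The natural improvement of the theorem would say that convergence to a nondegenerate saddle point happens only from a null set.

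Results of this type are known for gradient descent and related methods with suitable fixed or prescribed step sizes [9, 12], although the escape can be exponentially slow [6]. Muşat and Boumal [11] prove one for a line search modified so that the step size eventually becomes constant. They identify persistent, state-dependent switching between iteration maps as the obstacle to going further. Dragomir, Jiang, Sun and Boumal [5] obtain escape for the truncated CG trust-region method by randomizing the inner iteration.

In the opposite direction, a singular iteration map can send a distant open set onto a saddle point in one step [11, Remark 6]. There are also counterexamples for randomized methods on nonsmooth problems [10], [18, Proposition 7.3]. In the second of these, two types of step recur indefinitely, as they will here. We know of no earlier example in which a Newton–CG method with exact derivatives keeps an open set of points inside an arbitrarily small neighbourhood of a nondegenerate saddle point.

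We give such an example (Theorem 4.3 and Corollary 4.4). It has the form

$$f_0(u,v)=\tfrac12u^TAu-\tfrac12\mu v^2+v\varphi(u)+\psi(u),\qquad u\in\mathbb R^5,\ v\in\mathbb R, \tag{1.1}$$

where $A$ is positive definite, $\mu>0$, and $\varphi,\psi$ are forms of degrees two and four. An open set of coefficients works. The idea is to find a gradient direction that lies on the threshold of the stagnation test and is reproduced by two CG runs of length three, and also by two runs of length four. Near this direction, the unstable variable $v$ influences which length is chosen. We design $\varphi$ and $\psi$ so that these choices hold $v$ near zero. This is the principle of relay, or sliding mode, control [17].

Section 2 recalls the algorithm and constructs the two cycles. Section 3 reduces convergence to a property of a switched system in three variables. Section 4 chooses coefficients with this property, and Section 5 concludes.

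## 2 The algorithm

For a symmetric matrix $H$ and a vector $g$, let $Q(s)=g^Ts+\frac12s^THs$ and $\mathcal K_j(H,g)=\operatorname{span}\{g,\dots,H^{j-1}g\}$. While the curvature is positive, the CG iterate $s_j=s_j(H,g)$ minimizes $Q$ on $\mathcal K_j$. Its residual $r_j=r_j(H,g)=g+Hs_j$ is orthogonal to $\mathcal K_j$. Put

$$D_j=-2Q(s_j)=s_j^THs_j,\qquad d_j=D_j-D_{j-1},\qquad D_0=0.$$

The stagnation test is

$$d_j\le\tau_jD_j. \tag{2.1}$$

Throughout the paper we assume

$$0<\tau_j<1\ \text{ for all } j,\qquad \tau_3<\tfrac12. \tag{2.2}$$

This covers the choice $\tau_j=10^{-2}$ of [14, 16] and the choice $\tau_j=1/(2j)$ of [13].

The method of Tang and Yuan starts in the following phase. We use exact derivatives and exact arithmetic, and impose no outer stopping tolerance.

**Algorithm 2.1** (the unconstrained phase of [16, Algorithm 2.2], with $0<\eta_2<1$)

*Step 1.* Apply CG with $H=\nabla^2f(x_k)$ and $g=\nabla f(x_k)$. If nonpositive curvature is met, leave the phase. Otherwise stop at the first $j\ge1$ for which (2.1) holds, or $\|r_j\|\le\min\{10^{-2},\|g\|^{1/2}\}\|g\|$, or the iteration limit $n$ is reached.

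*Step 2.* Let $\rho_k=[f(x_k)-f(x_k+s_j)]/[-Q(s_j)]$. If $\rho_k<\eta_2$, leave the phase. Otherwise set $x_{k+1}=x_k+s_j$, increase $k$, and go to Step 1.

Our sequences never leave this phase. They are therefore sequences of the full method, whatever its radius and backtracking parameters.

Call $(H,g)$ *regular* if $\dim\mathcal K_5=5$ and $H$ is positive definite on $\mathcal K_4$. This is an open condition. At a regular pair, the first four CG steps have positive curvature, their residuals are nonzero, and they depend analytically on $(H,g)$. For $j\le4$ we have

$$s_j=P_j(H)g,\qquad r_j=R_j(H)g,\qquad R_j(\theta)=1+\theta P_j(\theta).$$

The zeros of $R_j$ are the Ritz values, which are positive. Thus $-P_j(0)=-R_j'(0)>0$. Define

$$\xi(H,g)=d_3/D_3-\tau_3 .$$

If $H$ has order five, also define

$$a=\frac{r_4^THr_4}{\|r_4\|^2},\qquad y=(H-aI)^{-1}g,\qquad \nu=\frac{y^Tg}{\|y\|^2},\qquad \chi=(\xi,\nu),$$

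provided $a$ is not an eigenvalue. The function $\chi$ is unchanged when $g$ is multiplied by a nonzero number. We write $\partial_H$ and $\partial_g$ for partial derivatives, with the direction in square brackets. Finally, put $\iota_3=1$ and $\iota_4=0$.

The case $j=4$ of the next lemma is Forsythe's two-cycle [7]. Both cases follow from the duality of discrete orthogonal polynomials [1, 2], as used for restarted CG in [3, Section 3]. We include a short proof.

**Lemma 2.2.** *Let $H$ have order five. Suppose that $(H,g)$, $(H,r_3)$ and $(H,r_4)$ are regular and that $a$ is not an eigenvalue of $H$. Then $y\perp\mathcal K_4(H,r_3)$, and for $j=3,4$ the vector $r_j(H,r_j(H,g))$ is a nonzero multiple of $g-\iota_j\nu y$.*

*Proof.* In the orthogonal basis $r_0,\dots,r_4$, the matrix $H$ is unreduced tridiagonal. Hence $r_4$ spans $\mathcal K_4(H,g)^\perp$, and $r_3$ is a multiple of $(H-aI)r_4$. The relations $r_4^TH^ig=0$, $0\le i\le3$, are symmetric in $g$ and $r_4$. This proves the case $j=4$.

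The same relations give $y^TH^ir_3=0$ for $0\le i\le3$. So $r_4(H,r_3)$ is a multiple of $y$, whose Rayleigh quotient is $a+\nu$. It follows that $r_3(H,r_3)$ is a multiple of $(H-(a+\nu)I)y=g-\nu y$. □

We now place both cycles on the threshold of the test. It is convenient to begin with a singular matrix. Prescribing CG decreases through a tridiagonal matrix goes back to Hestenes and Stiefel [8].

**Lemma 2.3.** *There are a singular positive semidefinite matrix $A_0$ of order five and a vector $e_0$ that satisfy the hypotheses of Lemma 2.2 and have the following properties, where $e_j=r_j(A_0,e_0)$.*

(i) *$\chi(A_0,e_0)=0$, and $r_j(A_0,e_j)=e_0$ for $j=3,4$.*

(ii) *The number $d_j/D_j-\tau_j$ is positive at $j=1,2$ for each of the starting vectors $e_0,e_3,e_4$. For $e_0$ it is negative at $j=4$. For $e_3$ it is negative at $j=3$. For $e_4$ it is positive at $j=3$ and negative at $j=4$.*

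(iii) *At $(A_0,e_0)$ we have $\partial_g\xi[y]\ne0$, $\partial_g\nu[y]=0$, $\operatorname{rank}\partial_g\chi=2$ and $y^Te_4\ne0$.*

(iv) *Let $z=A_0e_2/\|e_2\|$ and $H(t)=A_0+tzz^T$. Both $\nu(H(t),e_0)$ and $\nu(H(t),r_4(H(t),e_4))$ have negative derivatives at $t=0$.*

*Proof.* For small $\delta\in(0,\tau_3)$ put

$$\delta_1=\delta/2,\qquad \delta_2=1-\tau_3-\delta/2,\qquad \delta_3=\tau_3,\qquad \delta_4=\delta .$$

Take orthogonal vectors $e_0,\dots,e_4$ with squared lengths $\delta_1,\delta_1,\delta_3,\delta_4,\delta_4$, and set

$$A_0=\sum_{i=1}^4\delta_i^{-1}(e_{i-1}-e_i)(e_{i-1}-e_i)^T .$$

Write $x^{(i)}=e_i^Tx$. The kernel of $A_0$ consists of the vectors whose five coordinates $x^{(i)}$ are equal. If $g$ is a cyclic vector, then $\mathcal K_4(A_0,g)$ contains no eigenvector, so $(A_0,g)$ is regular. Since $A_0$ is unreduced tridiagonal, this applies to $e_0$ and $e_4$.

The vector with coordinates $-(\delta_{i+1}+\dots+\delta_j)$ for $i<j$, and zero for $i\ge j$, lies in $\mathcal K_j(A_0,e_0)$. It is mapped by $A_0$ to $e_j-e_0$, so it equals $s_j$. Hence $r_j=e_j$ and $d_j=\delta_j$. In the same way, the decreases from $e_4$ are $\delta_4,\delta_3,\delta_2,\delta_1$.

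*Part (i).* Direct multiplication gives

$$(A_0-I)e_0=-e_1,\qquad (A_0-I)e_4=-e_3,\qquad (A_0-I)y=e_0\ \text{ for }\ y=-e_1-\frac{\delta_1}{\delta_3}(e_2-e_4).$$

The second identity shows that $a=1$. By the third, an eigenvector for the eigenvalue $1$ would be orthogonal to the cyclic vector $e_0$, which is impossible. So $A_0-I$ is invertible and $e_3$ is cyclic too.

We have $\nu=0$ and $y^Te_4\neq0$ by inspection, and $\xi=0$ because $D_3=1$. By Lemma 2.2, $r_j(A_0,e_j)$ is a multiple of $e_0$. The multiple is one, because CG preserves the component of the residual in $\ker A_0$, and this component is nonzero.

*Part (ii).* Start CG from $e_3$, so that $D_j$ is the maximum of $2x^{(3)}-x^TA_0x$ on $\mathcal K_j(A_0,e_3)$. Then

$$D_1=\delta_*:=(\delta_3^{-1}+\delta_4^{-1})^{-1}>\delta_1.$$

The space $\mathcal K_2(A_0,e_3)$ is given by $x^{(0)}=x^{(1)}=0$ and $x^{(2)}=x^{(4)}$. On it,

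$$x^TA_0x=(x^{(2)})^2/\delta_2+(x^{(3)}-x^{(2)})^2/\delta_*,$$

so $D_2=\delta_2+\delta_*$. By (i), $s_3(A_0,e_3)+s_3(A_0,e_0)\in\ker A_0$, so $D_3=1$.

The ratio $d_1/D_1$ is always one. The other ratios $d_j/D_j$ are as follows, where arrows denote limits as $\delta\to0$.

| Start | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|
| $e_0$ | $\to1$ | $\tau_3$ | $\to0$ |
| $e_3$ | $\to1$ | $\tau_3+\delta_1-\delta_*<\tau_3$ | not needed |
| $e_4$ | $\to1$ | $\to1-\tau_3$ | $\to0$ |

By (2.2), part (ii) holds for small $\delta$. We fix such a $\delta$.

*Part (iii).* Dots denote derivatives at $(A_0,e_0)$. The number $D_j$ is the maximum of $-g^TP(A_0)(2I+A_0P(A_0))g$ over polynomials $P$ of degree less than $j$. We may therefore hold $P=P_j$ fixed when differentiating in $g$. For $\dot g=y$,

$$\dot D_j=-2y^Ts_j-2y^TP_j(A_0)e_j=-2y^Ts_j-2P_j(1)\,y^Te_j .$$

The second equality holds because $(P_j(A_0)-P_j(1)I)y\in\mathcal K_{j-1}$.

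For $j=3$ we have $y^Ts_3=1$ and $y^Te_3=0$. For $j=2$ we have $y^Ts_2=\delta_2$ and $y^Te_2=-\delta_1$. Also $s_2=-(D_2e_0+\delta_2e_1)/\delta_1$ and $e_1=(I-A_0)e_0$, so $P_2(1)=-D_2/\delta_1$. Thus

$$\dot D_3=-2,\qquad \dot D_2=-2\delta_2-2D_2,\qquad \partial_g\xi[y]=2\delta_2\ne0 .$$

Since $\nu=g^T(H-aI)^{-1}g/\|y\|^2$ vanishes at $(A_0,e_0)$, every variation satisfies

$$\|y\|^2\dot\nu=2y^T\dot g-y^T\dot Hy+\dot a\,\|y\|^2 . \tag{2.3}$$

Let $F=(A_0-I)^{\pm1}$ and $g(t)=(I+tF)e_0$. Then $r_4(A_0,g(t))$ is a multiple of $(I+tF)^{-1}e_4$. For both signs,

$$\dot a=-2e_4^TF(A_0-I)e_4/\|e_4\|^2=-2.$$

For the exponent $-1$, equation (2.3) gives $\partial_g\nu[y]=0$. (This reflects the unipotence of the linearized two-restart map found in [3, proof of Lemma 3.3].) For the exponent $+1$, it gives $\|y\|^2\dot\nu=2\|e_0\|^2-2\|y\|^2$, which is negative since $\|y\|>\|e_1\|=\|e_0\|$. So $\partial_g\nu\ne0$, and $\partial_g\chi$ has rank two.

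*Part (iv).* Let $\hat e_i=e_i/\|e_i\|$ and $b_i=\hat e_{i-1}^TA_0\hat e_i\neq0$. The vector $z$ is orthogonal to $e_0$ and $e_4$. Hence the derivative of $\hat e_4^TH(t)^i\hat e_0$ is zero for $i\le2$, while for $i=3$ it is

$$(\hat e_4^TA_0z)(z^TA_0\hat e_0)=b_1b_2b_3b_4.$$

Differentiating the orthogonality relations shows that the unit normals of $\mathcal K_4(H(t),e_0)$ and $\mathcal K_4(H(t),e_4)$ are, respectively,

$$\hat e_4-tb_4\hat e_3+O(t^2)\qquad\text{and}\qquad \hat e_0-tb_1\hat e_1+O(t^2).$$

For the first function in (iv), we get $\dot g=0$ and $\dot a=-2b_4^2$. For the second, $a$ is the Rayleigh quotient of $e_4$, so $\dot a=0$. After rescaling, $\dot g=-b_1\|e_0\|\hat e_1=e_1$, and hence $y^T\dot g=-\delta_1$. In both cases $y^T\dot Hy\ge0$, so (2.3) is negative. □

Fix an open neighbourhood $\mathcal N$ of $(A_0,\hat e_0)$ on which the following remain true: the hypotheses of Lemma 2.2, the strict inequalities in (ii), $\operatorname{rank}\partial_g\chi=2$, $y^Tr_4\ne0$, and $g^Tr_j(A,r_j(A,g))>0$ for $j=3,4$.

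Call $(A,g)\in\mathcal N$ *admissible* if $A$ is positive definite, $\|g\|=1$ and $\chi(A,g)=0$. For an admissible pair, Lemma 2.2 gives

$$r_j(A,r_j(A,g))=q_jg,\qquad 0<q_j<1,\qquad j=3,4. \tag{2.4}$$

Here $q_j<1$ because CG reduces the $A^{-1}$-norm of the residual. Since $\chi$ is invariant under scaling of $g$, its restriction to the unit sphere also has rank two. The implicit function theorem therefore provides admissible pairs $(A_0+\lambda I,g)$ tending to $(A_0,\hat e_0)$ as $\lambda\downarrow0$. Along them $q_j\to1$.

## 3 Convergence

This section gives a condition under which the iterates converge to a saddle point.

Write $x=(u,v)\in\mathbb R^5\times\mathbb R$. Give each coordinate of $u$ weight one, and give $v$ weight two. We say that $f$ has *principal part* $(A,\mu,\varphi,\psi)$ if $f$ is $C^5$ near the origin and the nonconstant Taylor terms of weight at most four sum to (1.1). We always take $A$ positive definite and $\mu>0$, so the origin is a nondegenerate saddle point. Put

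$$G_j(U)=U+s_j(A,AU),\qquad\text{so that}\qquad AG_j(U)=r_j(A,AU).$$

**Lemma 3.1.** *Let $f$ have principal part $(A,\mu,\varphi,\psi)$. Let $x=(tU,t^2W)$, where $(U,W)$ ranges over a compact set on which $(A,AU)$ is regular. For $j=3,4$, uniformly as $t\downarrow0$,*

$$x+s_j(\nabla^2f(x),\nabla f(x))=\Big(t\big[G_j(U)+t^2V_j(U,W)+O(t^3)\big],\ t^2\big[L_j(U,W)+O(t)\big]\Big),$$

$$\xi(\nabla^2f(x),\nabla f(x))=\xi(A,AU)+t^2V_0(U,W)+O(t^3).$$

*Here, with the polynomials and derivatives taken at $(A,AU)$,*

$$L_j=R_j(-\mu)W+P_j(-\mu)\varphi(U)+\nabla\varphi(U)^T(A+\mu I)^{-1}\big(P_j(A)-P_j(-\mu)I\big)AU, \tag{3.1}$$

$$V_j=\partial_Hs_j[\dot H]+\partial_gs_j[\dot g]+\Theta_j,\qquad V_0=\partial_H\xi[\dot H]+\partial_g\xi[\dot g]+\Theta_0, \tag{3.2}$$

*where $\dot H=W\nabla^2\varphi+\nabla^2\psi(U)$ and $\dot g=W\nabla\varphi(U)+\nabla\psi(U)$. The terms $\Theta_j,\Theta_0$ are homogeneous quadratic in $(\varphi(U)-\mu W,\nabla\varphi(U))$. Their coefficients are continuous functions of $(A,\mu,U)$ alone.*

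*Proof.* Put $\bar g=\nabla f(x)/t$ and $H=\nabla^2f(x)$. The step is $t\,s_j(H,\bar g)$. Taylor's formula gives

$$\bar g_u=AU+t^2\dot g+O(t^3),\qquad \bar g_v=t(\varphi(U)-\mu W)+O(t^2),$$

$$H_{uu}=A+t^2\dot H+O(t^3),\qquad H_{uv}=t\nabla\varphi(U)+O(t^2),\qquad H_{vv}=-\mu+O(t).$$

The pair $(H,\bar g)$ is regular at $t=0$, so the CG quantities are analytic near it.

Reflection of the last coordinate changes the sign of $(\bar g_v,H_{uv})$. It leaves $\xi$, the CG polynomials and the $u$-part of the step unchanged. These quantities are therefore even in $(\bar g_v,H_{uv})$. When $(\bar g_v,H_{uv})=0$, they equal the quantities of the pair $(H_{uu},\bar g_u)$, whatever $H_{vv}$ is. Taylor expansion now gives (3.2). It also shows that the step polynomial of $(H,\bar g)$ is $P_j+O(t^2)$.

Expanding the powers of the block matrix $H$, we find that the last entry of $P_j(H)\bar g$ is

$$P_j(-\mu)\bar g_v+H_{uv}^T(A+\mu I)^{-1}\big(P_j(A)-P_j(-\mu)I\big)AU+O(t^2).$$

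Since $1-\mu P_j(-\mu)=R_j(-\mu)$, this proves (3.1). □

Let $(A,g)$ be admissible, and put $u_j=A^{-1}r_j(A,g)$ for $j=0,3,4$. For $j=3,4$ we have $G_j(u_0)=u_j$ and $G_j(u_j)=q_ju_0$. For each of these two values of $j$, define

$$W_1=L_j(u_0,W),\qquad W_2=L_j(u_j,W_1),\qquad \widehat V_j(W)=G_j'(u_j)V_j(u_0,W)+V_j(u_j,W_1).$$

The *limit system* acts on $Z=(X,Y,W)\in\mathbb R^3$. It consists of two maps and a switching function:

$$T_j(Z)=q_j^{-2}\Big((X,Y)-\iota_jY\,\partial_g\chi[y]+q_j^{-1}\partial_g\chi[A\widehat V_j(W)],\ \ W_2\Big),\qquad \omega(Z)=X+V_0(u_0,W). \tag{3.3}$$

Here $y$ and $\partial_g\chi$ are taken at $(A,g)$. The system depends continuously on $(A,g,\mu,\varphi,\psi)$, uniformly for bounded $Z$.

For any continuous triple $(T_3,T_4,\omega)$, a *trap* is a compact set $\mathcal T$ with nonempty interior such that

$$T_3(\mathcal T\cap\{\omega\le0\})\ \cup\ T_4(\mathcal T\cap\{\omega\ge0\})\ \subset\ \operatorname{int}\mathcal T .$$

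By compactness, a trap has a margin $\eta>0$. That is, the $\eta$-ball about $T_3(Z)$ lies in $\mathcal T$ whenever $Z\in\mathcal T$ and $\omega(Z)\le\eta$, and likewise for $T_4$ when $\omega(Z)\ge-\eta$. In particular, a trap survives small uniform perturbations of the triple.

**Theorem 3.2.** *Suppose that $(A,g)$ is admissible, that $f$ has principal part $(A,\mu,\varphi,\psi)$, and that (3.3) has a trap. Then every neighbourhood of the origin contains a nonempty open set of starting points whose iterates remain in that neighbourhood, never leave the phase of Algorithm 2.1, and converge R-linearly to the origin.*

*Proof.* For $u\ne0$ write $x=(tU,t^2W)$ with $t=\|Au\|$, and put

$$Z(x)=(X,Y,W)=\big(t^{-2}\chi(A,AU),\,W\big).$$

Suppose that $Z(x)$ lies in the trap $\mathcal T$. Below, $o(1)$ refers to $(t,U)\to(0,u_0)$ and is uniform over $\mathcal T$.

The pair $(\nabla^2f(x),\nabla f(x)/t)$ tends to $(\operatorname{diag}(A,-\mu),(g,0))$, on which CG acts as it does on $(A,g)$. So the first four curvatures are positive, and the first four relative residuals are bounded away from zero. The residual tolerance tends to zero, so the residual test is inactive.

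By the inequalities of Lemma 2.3(ii) and by Lemma 3.1, the inner iteration stops at $j=3$ if a number of the form $\omega(Z)+o(1)$ is nonpositive. Otherwise it stops at $j=4$. At the next point, the scaled pair is close to $(\operatorname{diag}(A,-\mu),(r_j,0))$. By the same inequalities, the next inner iteration stops at the same $j$.

Both predicted reductions are at least a positive constant times $t^2$, and the model errors are $O(t^3)$. Hence both ratios $\rho_k$ are $1+O(t)$, and both steps are taken without leaving the phase.

Let $x^+=(u^+,v^+)$ be the point after these two steps. Applying Lemma 3.1 twice gives

$$u^+=t\big[G_j(G_j(U))+t^2(\widehat V_j(W)+o(1))\big],\qquad v^+=t^2(W_2+o(1)).$$

By Lemma 2.2 and (2.4), there is a scalar $q=q_j+o(1)$ such that

$$Au^+=qt\Big[AU+t^2\big(-\iota_jYy+q_j^{-1}A\widehat V_j(W)+o(1)\big)\Big].$$

Since $\chi$ is invariant under scaling, the coordinates of $x^+$ satisfy

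$$t^+=(q_j+o(1))t,\qquad U^+=U+O(t^2),\qquad Z(x^+)=T_j(Z(x))+o(1).$$

Using the margin of the trap, we obtain constants $\epsilon,C>0$ and $\bar q<1$ with the following property. If $t\le\epsilon$, $\|U-u_0\|\le\epsilon$ and $Z(x)\in\mathcal T$, then both steps stay in the phase and

$$Z(x^+)\in\mathcal T,\qquad 0<t^+\le\bar qt,\qquad \|U^+-U\|\le Ct^2 .$$

Choose $t_0\in(0,\epsilon]$ with $Ct_0^2/(1-\bar q^2)<\epsilon/2$, and consider the starting points with

$$0<t<t_0,\qquad \|U-u_0\|<\epsilon/2,\qquad Z(x)\in\operatorname{int}\mathcal T. \tag{3.4}$$

This set is open. It is nonempty because $\chi(A,\cdot)$, restricted to the unit sphere, is a submersion at $g$. By induction, the property above applies at every even iterate. Hence $\|x_{2k}\|$ and $\|x_{2k+1}\|$ are $O(t_0\bar q^{\,k})$. Since $t_0$ can be taken arbitrarily small, the theorem follows. □

## 4 The example

It remains to choose coefficients for which the limit system has a trap. The first lemma finds a trap for a model system.

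**Lemma 4.1.** *Let $N_3,N_4$ be strictly upper triangular matrices of order three. Suppose that, for some $p\in(0,1)$, both superdiagonal entries of $pN_3+(1-p)N_4$ are nonzero. Then there are $c_3,c_4\in\mathbb R^3$ such that the maps $Z\mapsto Z+N_jZ+c_j$, with the first coordinate $X$ as switching function, have a trap.*

*Proof.* Write $Z=(X,Y,w)$, and let $h>0$ be small. Rescale $Y$ and $w$ so that both of the superdiagonal entries in the hypothesis equal $h$. Then $N_j=hS_j+O(h^2)$, where the $S_j$ do not depend on $h$, and $S=pS_3+(1-p)S_4$ is the shift $(X,Y,w)\mapsto(Y,w,0)$.

Put $\pi_3=1-p$, $\pi_4=-p$ and $\Delta=S_3-S_4$, so that $S_j=S+\pi_j\Delta$. Let $c=(1,3,2)$ and $c_j=\pi_jc$. Define

$$\Pi Z=(Y-3X,\ w-2X),\qquad \zeta(Z)=\Pi(Z-hX\Delta Z).$$

Note that $\Pi c=0$. On bounded sets, the image $Z^+$ of $Z$ under map $j$ satisfies $X^+=X+\pi_j+O(h)$ and

$$\zeta(Z^+)=\zeta(Z)+h\Pi SZ-h\pi_j(X+\pi_j)\Pi\Delta c+O(h^2).$$

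Moreover,

$$\Pi SZ=B\,\Pi Z+X\,\Pi Sc,\qquad B=\begin{pmatrix}-3&1\\-2&0\end{pmatrix}.$$

The eigenvalues of $B$ are $-1$ and $-2$. So there is a norm on $\mathbb R^2$ in which $\|I+hB\|=1-h$ for small $h$. For $|X|\le1$ we obtain

$$\|\zeta(Z^+)\|\le(1-h)\|\zeta(Z)\|+Ch+O(h^2),$$

where $C$ is independent of $h$ and of the bounded set.

Let $\mathcal T=\{|X|\le1,\ \|\zeta(Z)\|\le C+1\}$. For fixed $X\in[-1,1]$, the map $\zeta$ is affine in $(Y,w)$ with linear part $I+O(h)$. Hence $\mathcal T$ is compact and uniformly bounded for small $h$. It contains the origin in its interior. On $\mathcal T$ we have $\|\zeta(Z^+)\|\le C+1-h+O(h^2)$. If map 3 is applied with $X\le0$, or map 4 with $X\ge0$, then $X^+$ is within $O(h)$ of $[-p,1-p]$. So $\mathcal T$ is a trap for small $h$. □

The second lemma will allow us to prescribe constant terms in (3.3) through the quartic form $\psi$.

**Lemma 4.2.** *Let $A$ be positive definite of order five, let $(A,Au)$ be regular, and let $s=s_j(A,Au)$ with $j\in\{3,4\}$. Consider the vectors $\partial_Hs_j(A,Au)[\Psi]$, where $\Psi$ is symmetric, $\Psi u=0$ and $s^T\Psi s=0$. Together with $u+s$, they span $\mathbb R^5$.*

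*Proof.* In this proof, all CG quantities belong to $(A,Au)$. Write $\dot s=\partial_Hs_j[\Psi]$. We first impose only $\Psi u=0$, and show that $\dot s$ can be any vector.

The numbers $E_i=r_i^Tu=r_i^TA^{-1}r_i$, $0\le i\le4$, are positive and strictly decreasing. For $i\le j$,

$$r_i^T(u+s)=(u+s_i)^Tr_j=E_j. \tag{4.1}$$

For $1\le i\le j$ put $z_i=r_{i-1}/E_{i-1}-r_i/E_i$. Then $z_i^Tu=0$, and $z_i^Ts\ne0$ by (4.1).

The perturbation $\Psi=z_iz_i^T$ is tridiagonal in the basis $r_0,\dots,r_4$, so it does not change $\mathcal K_j$. Thus $\dot s\in\mathcal K_j$ and $A\dot s+(z_i^Ts)z_i\perp\mathcal K_j$. The projections of $z_1,\dots,z_j$ onto $\mathcal K_j$ form a basis. The resulting vectors $\dot s$ therefore span $\mathcal K_j$.

Now let $b\perp\mathcal K_j$, and put $b'=b-(b^Tu/E_1)r_1$. Both $b'$ and $z_2$ are orthogonal to $u$ and to $Au=r_0$. So the skew matrix $\Omega=b'z_2^T-z_2b'^T$ annihilates $u$ and $Au$. It follows that

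$$s_j(e^{t\Omega}Ae^{-t\Omega},Au)=e^{t\Omega}s.$$

The symmetric matrix $\Psi=\Omega A-A\Omega$ satisfies $\Psi u=0$. Since $z_2\in\mathcal K_3\subset\mathcal K_j$, it gives $\dot s=\Omega s\in(z_2^Ts)b+\mathcal K_j$. Thus every vector occurs as $\dot s$.

Finally, differentiating $s^T(r_0+Hs)=0$ gives $s^T\Psi s=-(2r_j-r_0)^T\dot s$. Under the additional condition $s^T\Psi s=0$, the range is therefore the hyperplane $(2r_j-r_0)^\perp$. By (4.1), $(2r_j-r_0)^T(u+s)=E_j>0$, so this hyperplane does not contain $u+s$. □

We can now prove the main result.

**Theorem 4.3.** *Assume (2.2). There is a nonempty open set $\mathcal P$ of quadruples $(A,\mu,\varphi,\psi)$, with $A$ positive definite and $\mu>0$, that has the following property. If $f$ has principal part in $\mathcal P$, then every neighbourhood of the nondegenerate saddle point $0$ contains a nonempty open set of starting points whose iterates remain in that neighbourhood, never leave the phase of Algorithm 2.1, and converge R-linearly to $0$.*

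*Proof.* It is enough to find one admissible pair and one choice of $\mu,\varphi,\psi$ for which (3.3) has a trap. For nearby quadruples, the implicit function theorem gives a nearby admissible pair. The trap then persists, and Theorem 3.2 applies. We choose, in this order, $A$, $\mu$, a quadratic form $\varphi_1$, the form $\psi$, and a scale $\sigma$.

*Step 1: the matrix $A$.* For $(A,g)\in\mathcal N$ write $r_i=r_i(A,g)$. Put $z=Ar_2/\|r_2\|$ and $M=zz^T$. For $j=3,4$ define

$$\Gamma_j(v_0,v_1,v_2)=\chi\Big(A+v_2M,\ r_j\big(A+v_1M,\ r_j(A+v_0M,g)\big)\Big),$$

and let $\Gamma_j'$ be its derivative at zero. Let $R_j$ and $\widetilde R_j$ be the residual polynomials of $(A,g)$ and $(A,r_j)$. Put $\alpha_j=-R_j'(0)>0$ and $\tilde\alpha_j=-\widetilde R_j'(0)>0$. Define

$$m_j=\alpha_j\Gamma_j'[0,1,1]+\tilde\alpha_j\Gamma_j'[0,0,1]\in\mathbb R^2,\qquad N_j(X,Y,w)=\big(-\iota_jY\partial_g\chi[y]+w\,m_j,\ 0\big).$$

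These matrices are continuous on $\mathcal N$. At $(A_0,\hat e_0)$, Lemma 2.3(iii) shows that they are strictly upper triangular, with $(N_3)_{12}\ne0=(N_4)_{12}$. Lemma 2.3(iv) gives $(N_4)_{23}<0$. So Lemma 4.1 applies with small $p$, and provides $c_3,c_4$ and a trap.

By the last paragraph of Section 2, we can fix an admissible pair $(A,g)$ so close to $(A_0,\hat e_0)$ that the system

$$Z\mapsto q_j^{-2}(Z+N_jZ+c_j),\qquad \omega=X, \tag{4.2}$$

still has a trap, with $N_j$ now taken at $(A,g)$.

*Step 2: the form of the limit system.* The residuals are orthogonal, so $z$ is orthogonal to $u_0,u_3,u_4$. For $\mu,\sigma>0$ take

$$\varphi(u)=\sigma\varphi_1(u)+\frac{(z^Tu)^2}{2\sigma\mu},$$

where $\varphi_1$ is a quadratic form. Let $\psi$ be a quartic form such that

$$\nabla\psi(u_0)=\nabla\psi(u_3)=\nabla\psi(u_4)=0,\qquad \nabla^2\psi(u_0)=0. \tag{4.3}$$

Write $W=\sigma w$, $W_1=\sigma w_1$ and $W_2=\sigma w_2$. The second term of $\varphi$ vanishes, together with its gradient, at $u_0,u_3,u_4$. Hence (3.1) gives

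$$w_1=R_j(-\mu)w+\beta_j,\qquad w_2=\widetilde R_j(-\mu)w_1+\tilde\beta_j, \tag{4.4}$$

where $\beta_j,\tilde\beta_j$ are linear in $\varphi_1$ and independent of $\sigma$ and $\psi$.

Let $\sigma\to0$ with $\mu,\varphi_1,\psi$ fixed. At the three points, the terms $\dot g$ and $\Theta$ in (3.2) are $O(\sigma^2)$. So, uniformly for bounded $w$,

$$V_j(u_0,W)\to\partial_Hs_j(A,g)[wM/\mu],\qquad V_0(u_0,W)\to\partial_H\xi[wM/\mu],$$

$$V_j(u_j,W_1)\to\partial_Hs_j(A,r_j)[w_1M/\mu+\nabla^2\psi(u_j)].$$

Make the linear change of variables

$$(\bar X,\bar Y)=(X,Y)+(w/\mu)\,\partial_H\chi[M].$$

The limiting switching function is then $\bar X$.

The matrix $M$ annihilates both steps $u_j-u_0$ and $q_ju_0-u_j$. Hence $A\,\partial_Hs_j[M]=\partial_Hr_j[M]$ at both $(A,g)$ and $(A,r_j)$. By the chain rule, the first two components of $q_j^2T_j$ in the new variables tend to

$$(X,Y)-\iota_jY\partial_g\chi[y]+\mu^{-1}\Gamma_j'[w,w_1,w_2]+J_j(\psi),$$

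where

$$J_j(\psi)=q_j^{-1}\partial_g\chi\big[A\,\partial_Hs_j(A,r_j)[\nabla^2\psi(u_j)]\big].$$

Lemma 2.2, applied to $A+vM$, gives

$$\Gamma_j'[1,1,1]=\partial_H\chi[M]-\iota_j\,\partial_H\nu[M]\,\partial_g\chi[y].$$

The limit of these two components is therefore

$$(\bar X,\bar Y)-\iota_j\bar Y\partial_g\chi[y]+\frac{w_1-w}{\mu}\,\Gamma_j'[0,1,1]+\frac{w_2-w_1}{\mu}\,\Gamma_j'[0,0,1]+J_j(\psi). \tag{4.5}$$

The third component of $q_j^2T_j$ is $w_2$. By (4.4), the limiting maps are affine in $(\bar X,\bar Y,w)$. Their linear parts do not depend on $\varphi_1$ or $\psi$, and tend to $I+N_j$ as $\mu\to0$. It remains to make their constant terms equal to $c_j$.

*Step 3: the number $\mu$ and the form $\varphi_1$.* The constant term of $w_2$ is $B_j=\widetilde R_j(-\mu)\beta_j+\tilde\beta_j$. We claim that $\varphi_1\mapsto(B_3,B_4)$ is onto for small $\mu$. Formula (3.1) is continuous at $\mu=0$, so it is enough to check the claim there.

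Take $\varphi_1=\ell_i^2$, where $\ell_i(u)=r_i^TA^2u$ and $i\in\{1,2\}$. Consider one of the two steps of cycle $j$. It starts at a point $U\in\{u_0,u_j\}$ and has the form $s=P(A)AU$. Since $As\in\operatorname{span}\{r_0,r_j\}$, we have $r_i^TAs=0$. By (3.1), its contribution to $B_j$ at $\mu=0$ is

$$P(0)\ell_i(U)^2+2\ell_i(U)\big(r_i^TAs-P(0)\ell_i(U)\big)=-P(0)\ell_i(U)^2 .$$

Thus

$$B_j=\alpha_j(r_i^TAr_0)^2+\tilde\alpha_j(r_i^TAr_j)^2.$$

The matrix $A$ is unreduced tridiagonal in the basis of residuals. So $i=1$ gives $B_4>0$, while $i=2$ gives $B_3>0$ and $B_4=0$. This proves the claim.

Fix $\mu>0$ so small that the claim holds and that (4.2) keeps its trap when $I+N_j$ is replaced by the linear part from Step 2. Choose $\varphi_1$ so that $B_j$ is the third component of $c_j$ for $j=3,4$.

*Step 4: the form $\psi$.* We show that $\psi\mapsto(J_3(\psi),J_4(\psi))$ maps the quartic forms satisfying (4.3) onto $\mathbb R^4$. For $j=3,4$, let $\Psi$ be symmetric with $\Psi u_j=0$ and $u_0^T\Psi u_0=0$. Put

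$$\psi_j(u)=\frac12\left(\frac{r_j^TAu}{\|r_j\|^2}\right)^2u^T\Psi u .$$

The linear form in parentheses equals one at $u_j$ and vanishes at the other two points. Hence $\psi_j$ satisfies (4.3), and $\nabla^2\psi_j(u_j)=\Psi$.

The step from $u_j$ is $s=q_ju_0-u_j$, so the conditions on $\Psi$ are those of Lemma 4.2. The linear map $b\mapsto\partial_g\chi[Ab]$ has rank two and annihilates $u_j+s=q_ju_0$. By Lemma 4.2, $J_j(\psi_j)$ takes every value in $\mathbb R^2$.

For $j=3$, we may add to $\Psi$ any multiple of $(Ay)(Ay)^T$. This preserves the conditions on $\Psi$, since $y^Tr_3=y^Tg=0$. It does not change $J_3(\psi_3)$, since $Ay\perp\mathcal K_3(A,r_3)$ by Lemma 2.2. As $(Ay)^Tu_4=y^Tr_4\ne0$, we can arrange that $u_4^T\Psi u_4=0$. Then $\nabla^2\psi_3(u_4)=0$, and so $J_4(\psi_3)=0$.

We can therefore choose $\psi_4$ to prescribe $J_4$, and then add $\psi_3$ to prescribe $J_3$. Fix $\psi=\psi_3+\psi_4$ so that the constant term of (4.5) consists of the first two components of $c_j$, for $j=3,4$.

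*Step 5: the scale $\sigma$.* With these choices, the system obtained in the limit $\sigma\to0$ has a trap in the variables $(\bar X,\bar Y,w)$. The convergence is uniform on compact sets, so the trap persists for some $\sigma>0$. For this $\sigma$, an invertible linear change of variables gives a trap for (3.3). □

Theorem 4.3 restricts only the principal part of $f$. This gives examples with additional global properties, and it gives stability under perturbation.

**Corollary 4.4.** *Assume (2.2), and let $f_0$ be a polynomial (1.1) with coefficients in $\mathcal P$. For each of the following functions, the method of Tang and Yuan with the test (2.1) converges to a nondegenerate saddle point from a nonempty open set:*

(a) *the quartic $f_0$, and the coercive polynomial $f_0+\|x\|^6$;*

(b) *a $C^\infty$ function that is bounded below and has a bounded Hessian;*

(c) *every $C^5$ function that satisfies $f(-u,v)=f(u,v)$ and is sufficiently close to $f_0$ in the $C^4$ norm on the unit ball.*

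*Proof.* The functions in (a) have the same principal part. For (b), multiply $f_0$ by a smooth function of compact support that equals one near the origin.

In (c), the function $v\mapsto\partial_vf(0,v)$ has a zero $v_*$ near $0$. By symmetry, all derivatives of odd order in $u$ vanish at $(0,v_*)$. So $f$ has a principal part at $(0,v_*)$. It is close to that of $f_0$ and therefore lies in $\mathcal P$. □

## 5 Conclusions

Corollary 4.4(b) satisfies the hypotheses of the global convergence theorem in [16]. That theorem therefore cannot be strengthened to give second-order stationarity for almost every starting point. By part (a), restricting attention to coercive polynomials does not help. Along the sequences we construct, every Hessian is indefinite, yet CG sees only positive curvature and $\rho_k\to1$.

The construction does not use the second subproblem or the backtracking of [16]. With the same inner tests and a starting point close enough to the saddle, the same iterates arise in an ordinary trust-region method that does not reduce its radius after very successful steps. They also arise in a line search method that tries the unit step first and uses an Armijo constant below $1/2$.

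The example has two limitations. The set (3.4) is thin, so the probability of converging to the saddle from a random start may be small. The proof also requires the third derivative of $f$ to vanish on the positive eigenspace of the Hessian. Symmetry forces this condition, but a generic function does not satisfy it. We have not determined whether the method avoids saddle points almost surely for generic functions without symmetry.
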